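# A Short Proof of the Minimaxity of the Pitman Estimator of Ordered Normal Means

Claude

*Autonomous unpublished manuscript*

### Summary

Consider $k$ independent normal observations with means $\theta_1\le\dots\le\theta_k$ and known, possibly unequal, variances. Kumar and Sharma [6] proved that the Pitman estimator of the mean vector is minimax when the loss is the sum of the squared errors, each divided by its variance. We give a short self-contained proof, in which the risk is bounded by exchanging two correlated normal vectors. No integration by parts is needed. The same proof covers every closed convex parameter space that contains arbitrarily large balls.

*Key Words* : Ordered means, Pitman estimator, Minimax, Exchangeable pair.

### *Introduction*

Blumenthal and Cohen [1] gave conditions under which the Pitman estimator of two ordered location parameters is minimax. Kumar and Sharma established minimaxity for $k$ ordered normal means, first with unit variances [5] and then with arbitrary known variances and a scale invariant quadratic loss [6]. They bounded the risk by $k$ using Stein's identity [10], two differential identities and a change to successive differences. The matching lower bound came from their earlier paper [4].

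Hartigan [3] obtained the risk bound for uniform priors on general convex sets, using Stein's identity and the divergence theorem. Tsukuma and Kubokawa [11] proved minimaxity on polyhedral cones. Marchand and Strawderman [7] recovered this by combining Hartigan's bound with a general theorem on restricted minimax risks, which rests on the existence of least favourable sequences of priors. Theirs is the shortest earlier route known to us.

Here both bounds are proved directly. The upper bound is Hartigan's inequality, and our contribution is its proof, which we have not seen elsewhere. It consists of a dilation, a symmetry and Fatou's lemma. The lower bound is a truncated form of the averaging argument of Girshick and Savage [2]. None of the results quoted above is used.

### 2. *Result*

Suppose that $X=(X_1,\dots,X_k)$ has independent components $X_i\sim N(\theta_i,\sigma_i^2)$, with each $\sigma_i>0$ known. The mean $\theta$ lies in a closed convex set $\Omega\subset\mathbb R^k$ that contains balls of arbitrarily large radius. The case treated in [6] is

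$$\Omega_0=\{\theta:\theta_1\le\theta_2\le\dots\le\theta_k\},$$

which contains the ball of radius $r$ about $(2r,4r,\dots,2kr)$ for every $r>0$. Write $R(\theta,d)$ for the risk of an estimator $d$ under the loss

$$L(\theta,a)=\sum_{i=1}^k\frac{(a_i-\theta_i)^2}{\sigma_i^2}. \tag{2.1}$$

If $p(x,\theta)$ denotes the density of $X$, the Pitman estimator is the posterior mean under Lebesgue measure on $\Omega$:

$$\delta_p(x)=\frac{\int_\Omega t\,p(x,t)\,dt}{\int_\Omega p(x,t)\,dt}. \tag{2.2}$$

**Theorem 2.1 :** *In this normal model with known variances, let $\Omega$ be $\Omega_0$ or any other closed convex set containing arbitrarily large balls. Then, under the loss (2.1), every estimator $d$ satisfies*

$$\sup_{\theta\in\Omega}R(\theta,\delta_p)\;\le\;k\;\le\;\sup_{\theta\in\Omega}R(\theta,d).$$

*Hence $\delta_p$ is minimax.*

**Proof :** For any $c\in\mathbb R^k$, apply the map $v_i\mapsto(v_i-c_i)/\sigma_i$ to observations, parameters and estimates. This preserves the hypotheses on $\Omega$ and the formula (2.2), and it turns (2.1) into the squared Euclidean distance $|a-\theta|^2$. So we may take every $\sigma_i=1$ and put the origin where we please.

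*Upper bound.* Put the origin at the true mean, so that $0\in\Omega$ and $X\sim N(0,I_k)$. The moment generating function

$$M(x)=\int_\Omega e^{\,t\cdot x-|t|^2/2}\,dt$$

is finite, positive and smooth on $\mathbb R^k$, and (2.2) reads $\delta_p=\nabla M/M$.

Let $W\sim N(0,I_k)$ be independent of $X$. For $0<s<1$ put

$$\rho=\sqrt{1-s^2},\qquad Y=\rho X+sW.$$

Since $\Omega$ is convex and contains $0$, we have $\rho\Omega\subset\Omega$. Using $E\,e^{\,s\,t\cdot W}=e^{s^2|t|^2/2}$ and then substituting $u=\rho t$, we get

$$E[M(Y)\mid X]=\int_\Omega e^{\,\rho t\cdot X-\rho^2|t|^2/2}\,dt=\rho^{-k}\int_{\rho\Omega}e^{\,u\cdot X-|u|^2/2}\,du\le\rho^{-k}M(X). \tag{2.3}$$

Thus $E[M(Y)/M(X)]\le\rho^{-k}$. Now $X$ and $Y$ are jointly normal, each is $N(0,I_k)$, and their cross-covariance is $\rho I_k$. So $(X,Y)$ and $(Y,X)$ have the same distribution, and $E[M(X)/M(Y)]\le\rho^{-k}$ as well. Adding these two bounds and using $a/b+b/a-2=(a-b)^2/(ab)$ gives

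$$E\left[\frac{\{M(Y)-M(X)\}^2}{s^2\,M(X)\,M(Y)}\right]\le\frac{2\{(1-s^2)^{-k/2}-1\}}{s^2}. \tag{2.4}$$

Let $s\to0$. The right side tends to $k$. Since $(Y-X)/s\to W$, the non-negative quantity in square brackets tends pointwise to $\{W\cdot\nabla M(X)/M(X)\}^2$. By the independence of $W$ and $X$ and by Fatou's lemma,

$$R(0,\delta_p)=E|\delta_p(X)|^2=E\big[\{W\cdot\delta_p(X)\}^2\big]\le k .$$

*Lower bound.* Let $\varphi$ be the $N(0,I_k)$ density and let $B_r=\{v:|v|\le r\}$. Given $n\ge1$, choose the origin so that $B_{n^2+n}\subset\Omega$. If $x\in B_{n^2}$ and $z\in B_n$, then $\theta=x-z$ lies in $B_{n^2+n}$. Therefore

$$\begin{aligned}\int_{B_{n^2+n}}R(\theta,d)\,d\theta&\ge\int_{B_{n^2}}\int_{B_n}|d(x)-x+z|^2\,\varphi(z)\,dz\,dx\\ &\ge\operatorname{vol}(B_{n^2})\int_{B_n}|z|^2\varphi(z)\,dz .\end{aligned}\tag{2.5}$$

The second inequality follows on expanding the square, since $\int_{B_n}z\,\varphi(z)\,dz=0$. It holds whatever the value of $d(x)$, so randomized estimators are covered too. Dividing by $\operatorname{vol}(B_{n^2+n})$, we obtain

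$$\sup_{\theta\in\Omega}R(\theta,d)\ge\Big(\frac{n}{n+1}\Big)^k\int_{B_n}|z|^2\varphi(z)\,dz,$$

and the right side tends to $k$ as $n\to\infty$. $\qquad\blacksquare$

**Remark 1 :** In the upper bound, the inclusion $\rho\Omega\subset\Omega$ replaces both the differential identities of [6] and the boundary integral of [3]. No second derivative of $M$ occurs, and the boundary of $\Omega$ plays no part. The integrands in (2.3) and (2.4) are non-negative, so no growth estimate for $\delta_p$ is required, and finiteness of the risk comes out of the proof. The lower bound assumes neither the minimaxity of $X$ on $\mathbb R^k$ nor the existence of least favourable priors. The exact risk formula (2.17) of [6] is bypassed and is not derived here.

**Remark 2 :** The devices in the upper bound are familiar in other settings. The conditional expectation in (2.3) is Mehler's form of the Ornstein–Uhlenbeck semigroup. Exchangeable pairs produced by small rotations are used in Stein's method of normal approximation; see Meckes [8]. The left side of (2.4) is a multiple of the Dirichlet form $-\mathcal E(M,1/M)$ of the pair $(X,Y)$. Its relation to the energy of $\log M$ is standard for reversible Markov chains; see Mossel, Oleszkiewicz and Sen [9, Section 2].

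### 3. *Applications*

In each of the following normal models it is enough to check that the parameter space is closed, is convex and contains arbitrarily large balls.

*Example 1* : Increasing doses of a nutrient are applied to $n_1,\dots,n_k$ plots. Suppose the yields are independent and normal with known variance $\tau^2$, and that the mean yield does not decrease with the dose. Theorem 2.1 applies to the treatment averages, with $\Omega=\Omega_0$ and $\sigma_i^2=\tau^2/n_i$.

*Example 2* : Suppose it is known only that each treatment is at least as good as a control, so that $\theta_1\le\theta_i$ for all $i$. This parameter space is closed and convex and contains $\Omega_0$, so the theorem applies (compare [7] and [11]). The same holds for any partial order on the means, after numbering them consistently with that order.

*Example 3* : Successive readings on one experimental unit may be correlated. Let $X\sim N(\theta,\Sigma)$, where $\theta\in\Omega_0$ and $\Sigma$ is known and positive definite, and let the loss be $(a-\theta)'\Sigma^{-1}(a-\theta)$. Multiplication by $\Sigma^{-1/2}$ reduces the problem to Theorem 2.1 with $\Omega=\Sigma^{-1/2}\Omega_0$.

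In all three cases the Pitman estimator is minimax, and at no point of the parameter space does its risk exceed the constant risk $k$ of $X$.

### REFERENCES

[1] Blumenthal, S. and Cohen, A., 1968. Estimation of two ordered translation parameters. *Ann. Math. Statist.* **39**, 517–530.

[2] Girshick, M.A. and Savage, L.J., 1951. Bayes and minimax estimates for quadratic loss functions. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 53–73.

[3] Hartigan, J.A., 2004. Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* **67**, 285–288.

[4] Kumar, S. and Sharma, D., 1988. Simultaneous estimation of ordered parameters. *Commun. Statist. - Theor. Meth.* **17(12)**, 4315–4336.

[5] Kumar, S. and Sharma, D., 1989. On the Pitman estimator of ordered normal means. *Commun. Statist. - Theor. Meth.* **18(11)**, 4163–4175.

[6] Kumar, S. and Sharma, D., 1993. Minimaxity of the Pitman estimator of ordered normal means when the variances are unequal. *Jour. Ind. Soc. Ag. Statistics* **45(2)**, 230–234.

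[7] Marchand, É. and Strawderman, W.E., 2012. A unified minimax result for restricted parameter spaces. *Bernoulli* **18(2)**, 635–643.

[8] Meckes, E., 2008. Linear functions on the classical matrix groups. *Trans. Amer. Math. Soc.* **360**, 5355–5366.

[9] Mossel, E., Oleszkiewicz, K. and Sen, A., 2013. On reverse hypercontractivity. *Geom. Funct. Anal.* **23**, 1062–1097.

[10] Stein, C.M., 1981. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

[11] Tsukuma, H. and Kubokawa, T., 2008. Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. *J. Multivariate Anal.* **99**, 141–164.
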